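# The modified projection step on Hadamard manifolds: nonuniqueness and a sharp complexity threshold in complex hyperbolic space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each iteration of the modified projection method for variational inequalities on Hadamard manifolds solves a subproblem defined by parallel transport. We show that this subproblem is uniquely solvable for all data only on flat manifolds. We then count the metric projections needed to solve it to accuracy $\varepsilon$ on convex sets of bounded radius. In real hyperbolic space, for any fixed step length, $O(\varepsilon^{-2})$ projections suffice in every dimension. In complex hyperbolic space with curvature in $[-4,-1]$ there is a sharp threshold $\tau_*\approx2.609$ for the step length. Up to $\tau_*$, the count is polynomial in $1/\varepsilon$ and independent of the dimension. Beyond $\tau_*$, for a sufficiently small fixed $\varepsilon$, the worst-case count is exponential in the dimension and the subproblem is PPAD-hard. This happens even when the underlying vector field is a strongly monotone gradient with condition number arbitrarily close to one. Among irreducible symmetric spaces of noncompact type and large dimension, only real hyperbolic spaces escape a superpolynomial lower bound for steps of a fixed, sufficiently large length.

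*Mathematics Subject Classification.* 49J40, 53C35, 68Q17, 90C33, 90C60.

*Key words and phrases.* Variational inequalities, Hadamard manifolds, modified projection method, parallel transport, oracle complexity, PPAD.

## 1. Introduction

Many algorithms of convex optimization now have counterparts on Hadamard manifolds, and their rates usually depend on the curvature. For methods based on the metric projection, see [9, 17]. Lower bounds in [4, 5, 6, 12, 26] show that some dependence is unavoidable. Part of it can be removed by replacing the metric projection with a more elaborate subproblem [18, 22]. The authors of those two papers caution that their subproblem might itself be hard to solve.

Variational inequalities on Hadamard manifolds go back to Németh [20]. Nguyen, Thu and An [21] treated strongly pseudomonotone Lipschitz vector fields $V$ on a closed convex set $X$. Extending Euclidean results of Khanh and Vuong [15], they proved linear convergence of a *modified projection method*, with a rate in which the curvature does not appear. The next iterate of this method solves an auxiliary variational inequality on $X$, built from the parallel transport of $\lambda_kV(x_k)$. The same subproblem occurs in [1, 3].

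To use the method one needs to know whether the subproblem determines the next iterate, and whether that iterate can be computed. Uniqueness is asserted in [21, Lemma 4.1], on the ground that the auxiliary field is strongly monotone. The argument uses inequality (2.4) of that paper, which amounts to the Euclidean identity $\exp_x^{-1}y=\exp_x^{-1}z+P_{x,z}\exp_z^{-1}y$. Kristály, Li, López-Acedo and Nicolae [16] showed that several other identities of this kind force flatness. To our knowledge, the complexity of the subproblem has not been studied.

In this paper we answer both questions. We first show that on every non-flat Hadamard manifold the possible next iterates can fill an arc, although all hypotheses of the linear convergence theorem of [21] hold (Theorem 3.1).

Our main result concerns computation on sets of bounded radius in complex hyperbolic space, normalized to have curvature in $[-4,-1]$. Put

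$$\tau_*:=\min_{r>0}\; r\coth r\,\coth(r/2)\approx2.609 .$$

If $\lambda_k\|V(x_k)\|\le\tau_*$, an $\varepsilon$-accurate step costs polynomially many metric projections in $1/\varepsilon$, independently of the dimension (Theorem 4.1). For any larger value and a small fixed $\varepsilon$, the worst-case cost is exponential in the dimension, and the step is PPAD-hard (Theorem 4.2). The lower bound holds even with an oracle that solves every strongly pseudomonotone variational inequality on $X$ exactly. The variational inequality to which the method is being applied can meanwhile be solved with logarithmically many projections. Thus one iteration can be exponentially harder than the whole problem.

No such threshold exists in real hyperbolic space. For steps of a fixed, sufficiently large length, the obstruction does appear in every other irreducible symmetric space of noncompact type and large dimension, and in the positive definite matrices (Corollary 4.1).

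The lower bound uses a smooth version of the hard Brouwer maps of Hirsch, Papadimitriou and Vavasis [14], with the error-correcting codes introduced for this purpose by Rubinstein [23]. In those works the map is unknown and the domain is simple. Here the vector field is explicit, and the difficulty has to be placed in a geodesically convex set.

## 2. Preliminaries

Throughout, $M$ is a finite-dimensional Hadamard manifold; see [24] for the standard facts below. We write $P_{y,x}$ for parallel transport along the geodesic from $x$ to $y$, and $P(a,X)$ for the metric projection of $a$ onto a nonempty closed convex set $X$. The projection is nonexpansive, and $y=P(a,X)$ satisfies $\langle\exp_y^{-1}a,\exp_y^{-1}z\rangle\le0$ for all $z\in X$. Moreover,

$$d^2(a,y)+d^2(y,z)-2\langle\exp_y^{-1}a,\exp_y^{-1}z\rangle\le d^2(a,z).\tag{2.1}$$

For a vector field $U$, the problem $\mathrm{VIP}(U,X)$ asks for $y\in X$ such that $\langle U(y),\exp_y^{-1}z\rangle\ge0$ for all $z\in X$. The field is *strongly monotone* on $X$ with modulus $\mu>0$ if

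$$\langle U(y),\exp_y^{-1}z\rangle+\langle U(z),\exp_z^{-1}y\rangle\le-\mu d^2(y,z),\qquad y,z\in X .$$

It is *strongly pseudomonotone* if the second term is at most $-\mu d^2(y,z)$ whenever the first is nonnegative. It is *$L$-Lipschitz* if $\|P_{z,y}U(y)-U(z)\|\le Ld(y,z)$. The field $y\mapsto-\exp_y^{-1}a$ is strongly monotone with modulus $1$. For a Killing field, the left side of the last display vanishes.

**Theorem 2.1.** [21, Theorems 3.1 and 3.2] *Let $U$ be continuous on a nonempty closed convex set $X$. If $\{y\in X:\langle U(y),\exp_y^{-1}x\rangle>0\}$ is bounded for some $x\in X$, then $\mathrm{VIP}(U,X)$ has a solution. If $U$ is strongly pseudomonotone, it has exactly one solution.*

**Definition 2.1.** Let $x\in X$, $v\in T_xM$, and

$$W(y):=P_{y,x}v-\exp_y^{-1}x .$$

A point $y\in X$ is an *$\varepsilon$-step* for $(X,x,v)$ if

$$\langle W(y),\exp_y^{-1}z\rangle\ge-\varepsilon\,d(y,z)\quad\text{for all }z\in X.$$

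A *step* is a $0$-step. We call $\|v\|$ the *step length*.

The modified projection method [21, Algorithm 4.1] takes $x_{k+1}$ to be a step for $(X,x_k,\lambda_kV(x_k))$. Its linear convergence theorem [21, Theorem 4.1] assumes that $V$ is $L$-Lipschitz and strongly pseudomonotone with modulus $\mu$, and that the $\lambda_k$ lie in a compact subinterval of $(0,2\mu/L^2)$. Our negative results will satisfy these assumptions in the following strong form.

**Definition 2.2.** Let $0<\eta\le1/5$. A smooth function $f$ on $M$ is an *$\eta$-potential* for $(X,x,v)$ if $\operatorname{grad}f(x)=v$ and the eigenvalues of $\operatorname{Hess}f$ lie in $[1-\eta,1+\eta]$ on $X$.

In that case $V=\operatorname{grad}f$ is strongly monotone and Lipschitz on $X$, with $\mu=1-\eta$ and $L=1+\eta$. Since $1<2\mu/L^2$, the choice $\lambda_k=1$ is allowed. The steps for $(X,x,v)$ are then exactly the possible first iterates from $x_0=x$.

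Let $\gamma$ be a unit speed geodesic with $\gamma(0)=x$. The *Fermi coordinates*

$$(t,u)\in\mathbb R\times\gamma'(0)^\perp\ \longmapsto\ \exp_{\gamma(t)}\big(P_{\gamma(t),x}u\big)$$

identify $T_xM$ with $M$, and $|u|$ is the distance to $\gamma$. On the axis $u=0$, the metric is Euclidean and the Christoffel symbols vanish. Let $T_\delta$ be the closed $\delta$-neighbourhood of a fixed compact segment of $\gamma$ containing $x$. It is convex. On $T_\delta$ the metric is $I+O(\delta)$ and the Christoffel symbols are $O(\delta)$. This proves the next lemma.

**Lemma 2.1.** *Given $v$ and $\eta$, for all small $\delta$ the function $f(y)=\frac12|y+v|^2$, written in Fermi coordinates, is an $\eta$-potential for $(X,x,v)$ whenever $x\in X\subset T_\delta$.*

**Lemma 2.2.** *Suppose that the curvature of $M$ lies in $[-4,0]$. Let $y,z\in X$, $u\in T_yM$ and $y^+=P(\exp_y(-u),X)$. Then*

(i) $d^2(y,y^+)\le-\langle u,\exp_y^{-1}y^+\rangle$;

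(ii) $\langle P_{y^+,y}u,\exp_{y^+}^{-1}z\rangle\ge-(1+2\|u\|)\,d(y,y^+)\,d(y^+,z)$;

(iii) $d^2(y^+,z)\le d^2(y,z)+2\langle u,\exp_y^{-1}z\rangle+(1+2d(y,z)+2\|u\|)\|u\|^2$.

*Proof.* Put $a=\exp_y(-u)$. By Hessian comparison, the eigenvalues of the Hessian of $\frac12d^2(\cdot,a)$ lie between $1$ and $1+2d(\cdot,a)$. The lower bound gives

$$d^2(y,y^+)\le\langle\exp_y^{-1}a,\exp_y^{-1}y^+\rangle+\langle\exp_{y^+}^{-1}a,\exp_{y^+}^{-1}y\rangle .$$

The last term is nonpositive, which proves (i). Since $y,y^+\in\overline B(a,\|u\|)$, the upper bound gives $\|P_{y^+,y}u+\exp_{y^+}^{-1}a\|\le(1+2\|u\|)d(y,y^+)$, and (ii) follows. For (iii), use $d(y^+,z)\le d(a,z)$ and Taylor's formula for $d^2(\cdot,z)$ along the geodesic from $y$ to $a$. □

We now recall complex hyperbolic space; see [10], where the metric is scaled differently. Write $(a,b)=\sum a_j\bar b_j$. The space $\mathbb{CH}^N$ is the open unit ball of $\mathbb C^N$ with metric and connection

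$$\langle a,b\rangle_z=\operatorname{Re}\big(c^2a+c^4(a,z)z,\;b\big),\qquad\nabla_aY=dY(a)+c^2\big[(a,z)Y+(Y,z)a\big].\tag{2.2}$$

Here $r=d(0,z)=\operatorname{artanh}|z|$ and $c=\cosh r$. The curvature lies in $[-4,-1]$. The real points form the Klein model of real hyperbolic space $\mathbb H^N$, of curvature $-1$. By homogeneity we always take $x=0$ in these spaces.

For a unit vector $e$, write $z=\zeta e+z'$ with $(z',e)=0$. The transvections along the geodesic $t\mapsto(\tanh t)e$ are

$$z\longmapsto\frac{(\zeta\cosh t+\sinh t)e+z'}{\zeta\sinh t+\cosh t}.$$

Their generator $e-(z,e)z$ is a Killing field, and their differentials at $0$ are the parallel transports along this geodesic. Hence

$$P_{z,0}v=\frac vc-\frac{(v,z)}{c+1}\,z,\qquad Z(z):=-\exp_z^{-1}0=\frac{r}{c\sinh r}\,z,\tag{2.3}$$

and (2.2) gives

$$\langle W(z),a\rangle_z=c\operatorname{Re}\big(v+\Lambda(z)z,\;a\big),\qquad\Lambda(z)=c^2\Big(\frac r{\sinh r}+\frac{(v,z)}{c+1}\Big).\tag{2.4}$$

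**Remark 2.1.** Unitary maps are isometries, and complex linear subspaces meet the ball in totally geodesic submanifolds. An estimate involving $v$, $e$ and a bounded number of further points and tangent vectors therefore takes place in a complex hyperbolic space of bounded dimension. Consequently, the bounds that we obtain by compactness for $W$, the exponential map, Fermi coordinates and similar objects, including their derivatives, are independent of $N$. This applies in particular to Lemma 2.1.

## 3. Existence and uniqueness results for the step

Steps always exist, and short steps are unique.

**Proposition 3.1.** *There is a step for every $(X,x,v)$, and all steps lie in $\overline B(x,\|v\|)$. If the curvature tensor has norm at most $\kappa$ on this ball and $\kappa\|v\|^2<2$, then the step is unique.*

*Proof.* We have $\langle W(y),\exp_y^{-1}x\rangle\le\|v\|d(x,y)-d^2(x,y)$. Together with Theorem 2.1, this gives the first assertion.

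Put $Y(y)=P_{y,x}v$. Let $\gamma:[0,r]\to M$ be the unit speed geodesic from $x$ to $y$, and let $J$ be the Jacobi field with $J(0)=0$ and $J(r)=u$. Differentiating the equation of parallel transport gives

$$\|\nabla_uY\|\le\int_0^r\|\operatorname{Rm}(\gamma',J)Y\|\,dt .$$

Since $\|J\|$ is convex, $\|J(t)\|\le t\|u\|/r$. Thus $\|\nabla Y\|\le\kappa\|v\|^2/2<1$ on the ball, and $W$ is strongly monotone there. □

The proofs of the convergence theorems in [21] use only the inequality defining a step, so they apply to any choice of steps. The next theorem shows that in general a choice has to be made.

**Theorem 3.1.** *Let $0<\eta\le1/5$. The following statements are equivalent:*

(a) *$M$ is flat.*

(b) *Every $(X,x,v)$ has exactly one step.*

(c) *Every $(X,x,v)$ that has an $\eta$-potential, with $X$ compact, has at most countably many steps.*

*Proof.* In Euclidean space the only step is $P(x-v,X)$. Hence (a) ⇒ (b) ⇒ (c).

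Suppose that orthonormal vectors $e,u\in T_{y_0}M$ span a plane of negative curvature. Let $\gamma$ be the geodesic with $\gamma(1)=y_0$ and $\gamma'(1)=e$. Put $x=\gamma(0)$, $r=d(x,\cdot)$ and $Y(y)=P_{y,x}\gamma'(0)$.

Choose a curve of unit vectors $\xi(s)\in T_xM$ such that $y(s)=\exp_x\xi(s)$ satisfies $y(0)=y_0$ and $y'(0)=u$. Differentiating $\operatorname{grad}r(y(s))=P_{y(s),x}\xi(s)$, we get

$$\nabla_u\operatorname{grad}r=\nabla_uY+P_{y_0,x}\xi'(0).$$

Here $\|\xi'(0)\|\le1$, because $\exp_x^{-1}$ is nonexpansive. For the Jacobi field with $J(0)=0$ and $J(1)=u$,

$$\operatorname{Hess}r(u,u)=\int_0^1\big(\|J'\|^2-\langle\operatorname{Rm}(J,\gamma')\gamma',J\rangle\big)\,dt>1 .$$

Therefore $\langle\nabla_uY,u\rangle>0$. Taking $v=-\tau\gamma'(0)$ with $\tau>1$ large, we obtain

$$W(y_0)=-(\tau-1)e,\qquad\langle\nabla_uW,u\rangle<0 .$$

Let $\sigma$ be a short smooth curve orthogonal to $W$, with $\sigma(0)=y_0$ and $\sigma'(0)=u$. Take local coordinates $(s,p)$ in which $\sigma(s)=(s,0)$. Along $\sigma$ we can write $\langle W,\cdot\rangle=\sum a_j(s)\,dp_j$. Set

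$$\phi(s,p)=-\sum a_j(s)p_j+A|p|^2 .$$

Along $\sigma$ we have $\phi=0$ and $\operatorname{grad}\phi=-W$, so $\operatorname{Hess}\phi(u,u)>0$. The Hessian of $|p|^2$ at $y_0$ is positive semidefinite with kernel $\mathbb Ru$. Hence, for large $A$, the function $\phi$ is convex on an open ball $B$ around $y_0$.

Since $(\phi\circ\gamma)'(1)>0$, there are $t_1\in(0,1)$ and $a>0$ with $\gamma([t_1,1])\subset B$ and $\phi(\gamma(t_1))<-a$. Let $T_\delta$ be the closed $\delta$-neighbourhood of $\gamma([0,1])$. For small $\delta$ we have $T_\delta\cap\{t\ge t_1\}\subset B$, and $\phi<-a$ on $T_\delta\cap\{t=t_1\}$.

Define $\tilde\phi$ on $T_\delta$ to be $-a$ where $t\le t_1$ and $\max\{\phi,-a\}$ elsewhere. This function is locally convex, hence convex. Thus $X=\{y\in T_\delta:\tilde\phi(y)\le0\}$ is compact and convex, and it contains $x$. By Lemma 2.1, $(X,x,v)$ has an $\eta$-potential if $\delta$ is small.

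For small $|s|$ we have $\sigma(s)\in X$, and for every $z\in X$,

$$0\ge\tilde\phi(z)-\tilde\phi(\sigma(s))\ge-\big\langle W(\sigma(s)),\exp_{\sigma(s)}^{-1}z\big\rangle .$$

All these points $\sigma(s)$ are steps, so (c) fails. □

**Example 3.1.** In the Klein model of $\mathbb H^2$, let $v=(-3,0)$ and let $X$ be the triangle with vertices $x=(0,0)$ and $(0.9,\pm0.1)$. In (2.4), the quantity $\Lambda/c^2$ is approximately $-0.107$ at $(0.9,0)$ and $-0.101$ at $(0.9,\pm0.1)$. Geodesics are straight segments, so (2.4) shows that all three points are steps.

## 4. Computing the step: polynomial and exponential complexity

In this section an algorithm knows $M$, $x$ and $v$, and learns about $X$ from an oracle.

- The *projection oracle* returns $P(a,X)$ for any $a\in M$.
- The *solver oracle* accepts any continuous vector field $U$ on $M$ that is strongly pseudomonotone on $X$, and returns the exact solution of $\mathrm{VIP}(U,X)$.

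The choice $U(y)=-\exp_y^{-1}a$ shows that the second oracle includes the first. Our upper bounds use the projection oracle, and our lower bounds hold for the solver oracle.

The function

$$q(r)=r\coth r\coth(r/2)=\frac{r\cosh r}{\cosh r-1}$$

tends to infinity as $r\to0$. Its derivative has the sign of $\cosh r(\cosh r-1)-r\sinh r$, which is positive for $r\ge2$. So its minimum $\tau_*$ is attained in $(0,2)$, and $\tau_*\le q(3/2)<2.7$. The following lemma accounts for both sides of the threshold.

**Lemma 4.1.** *In $\mathbb{CH}^N$, consider the Killing fields $K(z)=v-(z,v)z$ and $Q(z)=iz$.*

(i) *We have $cW=K+\beta Q+\alpha Z$, with the smooth real functions*

$$\alpha(z)=c\Big(1+\frac{\tanh(r/2)}r\operatorname{Re}(v,z)\Big),\qquad\beta(z)=-\frac{2c+1}{c+1}\operatorname{Im}(v,z).$$

*If $\|v\|\le\tau_*$, then $\alpha\ge0$ everywhere.*

(ii) *If $z\neq0$ and $(w,z)=(w,v)=0$, then*

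$$\nabla_wW=\Big(r\coth r+\frac c{c+1}(v,z)\Big)w .$$

*Proof.* By (2.3),

$$cW-K=\Big(\frac r{\sinh r}+\frac{\operatorname{Re}(v,z)}{c+1}-i\,\frac{2c+1}{c+1}\operatorname{Im}(v,z)\Big)z .$$

Since $\tanh(r/2)=\sinh r/(c+1)$, this is the identity in (i). Also $|(v,z)|\le\|v\|\tanh r$, so $\alpha\ge c\,(1-\|v\|/q(r))$.

For (ii), write $W=v/c+\ell z$ with $\ell=\frac r{c\sinh r}-\frac{(v,z)}{c+1}$. The derivatives of $c$ and $\ell$ in the direction $w$ vanish. By (2.2) and the identity $1+c^2|z|^2=c^2$,

$$\nabla_wW=\big(\ell+c^2(W,z)\big)w=\big(c^2\ell+c\,(v,z)\big)w,$$

which is the stated formula. □

### 4.1. Dimension-free upper bounds

**Theorem 4.1.** *Let $R,\tau>0$ and $0<\varepsilon<1/2$. Suppose that $x\in X\subset\overline B(x,R)$ and $\|v\|\le\tau$. A deterministic algorithm finds an $\varepsilon$-step using at most*

(i) *$C\varepsilon^{-2}$ metric projections, if $M=\mathbb H^N$;*

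(ii) *$C\varepsilon^{-8}\log(1/\varepsilon)$ metric projections, if $M=\mathbb{CH}^N$ and $\tau\le\tau_*$.*

*The constant $C$ depends only on $R$ and $\tau$.*

*Proof.* We use $C$ for various constants depending only on $R$ and $\tau$; see Remark 2.1. It suffices to find a $C\varepsilon$-step.

(i) On $\mathbb H^N$ define the smooth function

$$\Phi(z)=\frac c{c+1}(v,z)+\int_0^r\frac{s\,ds}{1+\cosh s}.$$

The Euclidean gradient of $c$ is $c^3z$. Comparing $d\Phi$ with (2.4), we find $W=(1+c)\operatorname{grad}\Phi$.

Let $H\ge1$ bound $\|\operatorname{Hess}\Phi\|$ on $\overline B(x,R)$. Set $y_0=x$ and

$$y_{j+1}=P\big(\exp_{y_j}(-H^{-1}\operatorname{grad}\Phi(y_j)),X\big).$$

Lemma 2.2(i) gives $\Phi(y_{j+1})\le\Phi(y_j)-\frac H2d^2(y_j,y_{j+1})$. Hence $d(y_j,y_{j+1})\le\varepsilon$ for some $j\le C\varepsilon^{-2}$. By Lemma 2.2(ii) and the Lipschitz continuity of $\operatorname{grad}\Phi$, this $y_{j+1}$ is a $C\varepsilon$-step.

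(ii) Choose $A$ so that $0\le\alpha\le A-1$ and $|\beta|\le A$ on $\overline B(x,R)$. For $(a,b)$ in the rectangle $\Pi=[\varepsilon,A]\times[-A,A]$, the field

$$U_{a,b}=K+bQ+aZ$$

is strongly monotone with modulus $\varepsilon$. Let $y_{a,b}$ solve $\mathrm{VIP}(U_{a,b},X)$. Adding the variational inequalities for two parameter values and using strong monotonicity, we obtain

$$d(y_{a,b},y_{a',b'})\le C\varepsilon^{-1}\big(|a-a'|+|b-b'|\big).\tag{4.1}$$

By Brouwer's theorem, the map $(a,b)\mapsto(\alpha(y_{a,b})+\varepsilon,\ \beta(y_{a,b}))$ has a fixed point in $\Pi$. At the corresponding point $\bar y=y_{a,b}$, Lemma 4.1(i) gives $U_{a,b}=cW+\varepsilon Z$. Thus $\bar y$ is an $R\varepsilon$-step.

For fixed $(a,b)$, iterate $y\mapsto y^+=P(\exp_y(-\varepsilon^3U_{a,b}(y)),X)$, starting at $x$. Lemma 2.2(iii) gives

$$d^2(y^+,y_{a,b})\le(1-2\varepsilon^4)\,d^2(y,y_{a,b})+C\varepsilon^6 .$$

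After $C\varepsilon^{-4}\log(1/\varepsilon)$ iterations we are within $C\varepsilon$ of $y_{a,b}$. Do this for each of the $C\varepsilon^{-4}$ points of a grid of mesh $\varepsilon^2$ in $\Pi$. By (4.1), one of the resulting candidates is within $C\varepsilon$ of $\bar y$.

It remains to select a good candidate. The map $\Psi(y)=P(\exp_y(-W(y)),X)$ is $C$-Lipschitz on $X$, and Lemma 2.2(i) gives $d(\bar y,\Psi(\bar y))\le R\varepsilon$. So the candidate $y$ that minimizes $d(y,\Psi(y))$ satisfies $d(y,\Psi(y))\le C\varepsilon$. By Lemma 2.2(ii) and the Lipschitz continuity of $W$, the point $\Psi(y)$ is a $C\varepsilon$-step. □

### 4.2. Exponential lower bound above the threshold

An instance of End-of-Line consists of two maps $a\mapsto a^+$ and $a\mapsto a^-$ of $\{0,1\}^k$ into itself, with $0^-=0\ne0^+$. A string $a$ is an *end* if $(a^+)^-\ne a$, or if $a\ne0$ and $(a^-)^+\ne a$. When the maps are given by Boolean circuits, finding an end is the defining complete problem of the class PPAD [7]. A *query* is one evaluation of one of the two maps.

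We first convert an instance into a smooth map. The ideas come from [14, 23]. We give a full construction because we need second derivatives bounded independently of the dimension.

**Lemma 4.2.** *There are absolute constants $C_0$ and $\varepsilon_0\in(0,1)$ with the following property. For $n\ge C_0k$, every instance on $\{0,1\}^k$ determines a $C^2$ map $F:\mathbb R^n\to\mathbb R^n$ such that:*

(i) *$F(p)=p$ for $|p|\ge5$, and $\|F'\|,\|F''\|\le C_0$ everywhere.*

(ii) *Given $p$, eight queries determine $F$ on the closed ball of radius $\varepsilon_0$ around $p$. If $|F|\le\varepsilon_0$ somewhere on this ball, these queries identify an end $a$ and include the evaluation of $a^+$.*

*For instances given by circuits, $F$ and $F'$ can be evaluated to prescribed precision, and the end in* (ii) *can be found, in polynomial time.*

*Proof.* There are binary linear codes of length $l=O(k)$ that can be encoded, and decoded from a fixed fraction of errors, in polynomial time [25]. Scale the codewords to obtain $E(a)\in\{0,l^{-1/2}\}^l$, with $E(0)=0$. For a small absolute rational $\rho\le1/10$, distinct codewords are at distance at least $10\rho$. Moreover, $a$ can be recovered from any vector within $4\rho$ of $E(a)$, by rounding the coordinates and decoding.

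Fix a nondecreasing $C^3$ piecewise polynomial $\sigma$ with rational data, such that $\sigma=0$ on $(-\infty,1]$, $\sigma=1$ on $[2,\infty)$ and $\sigma(3-s)=1-\sigma(s)$. Write $p=(\xi,\zeta)\in\mathbb C\times\mathbb R^{n-2}$, and regard $\mathbb R^l\times\mathbb R^l$ as a subspace of $\mathbb R^{n-2}$. Define the curves

$$\Gamma_a(\theta)=\Big(E(a)+\sigma(-\theta)[E(a^-)-E(a)],\ \ E(a)+\sigma(\theta)[E(a^+)-E(a)]\Big).$$

For each $\theta$, one of the two blocks equals $E(a)$ for all $a$. Hence

$$|\Gamma_a(\theta)-\Gamma_{a'}(\theta)|\ge10\rho\qquad(a\ne a').\tag{4.2}$$

We use a weight, a twist and three cutoffs:

$$\omega(\theta)=1-\sigma\big(|\theta|-\pi+\tfrac32\big),\qquad h(\xi)=\xi\,e^{2\pi i\sigma(|\xi|-1)},$$

$$\chi_0(\xi)=\sigma(|\xi|)\big(1-\sigma(|\xi|-2)\big),\qquad\chi_1(\zeta)=1-\sigma(2|\zeta|/\rho),\qquad\chi_2(\zeta)=1-\sigma(|\zeta|/\rho).$$

The weight vanishes for $|\theta|\ge\pi+\frac12$, and its translates by multiples of $2\pi$ sum to $1$. We have $h(\xi)=\xi$ unless $2<|\xi|<3$, and on this annulus $\chi_0=1$.

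The starting string $0$ needs a correction. Consider the topological disc

$$\Delta=\{|\xi|\le1\}\cup\{te^{i\theta}:0\le t\le4,\ |\theta+\pi|\le\tfrac12\}.$$

On $\Delta$ put $h_*(\xi)=\xi+\omega(\theta)(h(\xi)-\xi)$, with $h_*(\xi)=\xi$ for $|\xi|\le1$. On $\partial\Delta$ we have $h_*(\xi)=\xi$, except on the radial side $\theta=-\pi+\frac12$, where $h_*=h$. In the positive orientation this side is traversed inwards. So $h_*|_{\partial\Delta}$ has winding number $1-1=0$, and it extends to $\Delta$ without zeros. By uniform approximation, there is a $C^3$ piecewise polynomial $\kappa:\mathbb C\to\mathbb C$ with rational data, supported in $\Delta$, such that $h_*+\kappa$ has no zero on $\Delta$. The function $\kappa$ is fixed once and for all.

Now define

$$F(\xi,\zeta)=\big(\xi+\chi_1(\zeta)\kappa(\xi),\ \zeta\big)+\sum_{a,\theta}\omega(\theta)\Big(\chi_1(\zeta-\Gamma_a(\theta))\,(h(\xi)-\xi),\ -\chi_0(\xi)\chi_2(\zeta-\Gamma_a(\theta))\,\Gamma_a(\theta)\Big),$$

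where $\theta$ runs over the arguments of $\xi$. Call $(a,\theta)$ *active* if $1<|\xi|<4$, $|\theta|\le\pi+\frac12$ and $|\zeta-\Gamma_a(\theta)|<2\rho$. Only active pairs contribute, and by (4.2) at most two are active at any point. Since $|\Gamma_a|\le\sqrt2$ and the derivatives of $\Gamma_a$ are uniformly bounded, (i) follows.

We claim that $|F|$ exceeds an absolute positive constant at every point where no active string is an end.

*Case 1: $\xi\in\Delta$ and $|\zeta|<2\rho$.* For $\theta\ge2$, the point $\Gamma_a(\theta)=(E(a),E(a^+))$ has norm at least $10\rho$, because $0^+\ne0$. So the only possible active pair is $(0,\theta)$ with $|\theta+\pi|\le\frac12$, and for it $\Gamma_0(\theta)=0$. Thus

$$F=\big(\xi+\chi_1(\zeta)(h_*(\xi)+\kappa(\xi)-\xi),\ \zeta\big).$$

If $|\zeta|\le\rho/2$, then $|F|\ge\min_\Delta|h_*+\kappa|$. Otherwise $|F|\ge\rho/2$.

*Case 2: all other points.* Here the term with $\kappa$ vanishes. If no pair is active, then $F(p)=p$ and $|p|\ge2\rho$.

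Suppose that $(a,\theta)$ is active. If $|\theta|<\pi-\frac12$, it is the only active pair and has weight $1$. If $|\theta-\pi|\le\frac12$, then $\Gamma_a(\theta)=\Gamma_{a^+}(\theta-2\pi)$, since $a$ is not an end. If $|\theta+\pi|\le\frac12$, then $a\ne0$ because Case 1 is excluded, and likewise $\Gamma_a(\theta)=\Gamma_{a^-}(\theta+2\pi)$. In each situation the active pairs have a common centre $\Gamma$ and total weight $1$. Therefore

$$F=\big(\xi+\chi_1(\zeta-\Gamma)(h(\xi)-\xi),\ \ \zeta-\chi_0(\xi)\chi_2(\zeta-\Gamma)\Gamma\big).$$

The first component has modulus $|\xi|>1$, unless $2<|\xi|<3$ and $\rho/2<|\zeta-\Gamma|<\rho$. In that event the second component equals $\zeta-\Gamma$. This proves the claim.

Choose a rational $\varepsilon_0\le\rho$ smaller than the constant in the claim. If $a$ is active somewhere within $\varepsilon_0$ of $p$, then $E(a)$ is within $3\rho$ of one of the two blocks of $\zeta$. This leaves at most two strings $a$, which are found by decoding. For each of them, query $a^+$, $a^-$, $(a^+)^-$ and $(a^-)^+$. This proves (ii) and the last assertion. □

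Next we pass from a map to a scalar function, using multiplication by $i$ as the only non-gradient term. Encoding fixed points in the stationarity conditions of a function of two groups of variables is familiar from min-max problems [8]. We identify $\mathbb C^n$ with $\mathbb R^{2n}$ and write $\nabla g$ for the Euclidean gradient.

**Lemma 4.3.** *There are absolute constants $C_1,\varepsilon_1>0$ and a rational $s\in(0,1]$ such that, for every $F$ from Lemma 4.2, the function*

$$g(p+iu)=\tfrac12|u|^2+u\cdot(G(p)-p),\qquad G(p)=\tfrac s{20}F(20p),$$

*has the following properties.*

(i) *On the closed unit ball, $|g|$, $|\nabla g|$ and $\|\nabla^2g\|$ are at most $C_1$.*

(ii) *Let $|w|\le1$ and $\nu\ge0$, with $\nu=0$ if $|w|<1/2$. If $|\nabla g(w)+iw+\nu w|\le\varepsilon_1$, then $|F(20\operatorname{Re}w)|\le\varepsilon_0$.*

*Proof.* Choose $s$ so that $|G|\le1/8$ and $\|G'\|\le1$ on the unit ball, and put $\varepsilon_1=s\varepsilon_0/40$. Property (i) follows from Lemma 4.2(i).

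For $w=p+iu$, the real and imaginary parts of $\nabla g(w)+iw+\nu w$ are

$$e_1=(G'(p)^{\mathsf T}-2I)u+\nu p,\qquad e_2=(1+\nu)u+G(p).$$

Both have norm at most $\varepsilon_1$. In particular $|u|\le1/4$.

Suppose that $|w|\ge1/2$. Then $|p|>1/4$, so $G(p)=sp$ and $G'(p)=sI$. Hence

$$(1+\nu)e_1+(2-s)e_2=\big[\nu(1+\nu)+s(2-s)\big]p .$$

This gives $(\nu+s)/4\le(3+\nu)\varepsilon_1$, which is impossible because $\varepsilon_1<s/12$.

Thus $|w|<1/2$ and $\nu=0$. Then $|u|\le|e_1|\le\varepsilon_1$ and $|G(p)|\le2\varepsilon_1$, which is the assertion. □

We now build the convex sets. Above the threshold, Lemma 4.1(ii) provides a point where $\nabla W$ acts on a complex hyperplane as a scalar with negative real part. We bend the boundary of $X$ by just enough to cancel this real part. The bending leaves room to perturb the boundary by $g$ without losing convexity.

**Proposition 4.1.** *Let $\tau>\tau_*$ and $0<\eta\le1/5$. There is $\varepsilon>0$ with the following property. For every $n$ there are $v\in T_x\mathbb{CH}^{n+1}$ with $\|v\|=\tau$, and a function $f$, such that each End-of-Line instance with $C_0k\le n$ determines a compact convex set $X\subset\overline B(x,2)$ satisfying:*

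(i) *$x$ is an interior point of $X$, and $f$ is an $\eta$-potential for $(X,x,v)$.*

(ii) *Given any point $y$, eight queries determine $X\cap\overline B(y,\varepsilon)$.*

(iii) *If $\overline B(y,\varepsilon)$ contains an $\varepsilon$-step, these queries identify an end $a$ and include the evaluation of $a^+$.*

*Proof.* **The field.** Fix a rational $r\in(0,2)$ with $q(r)<\tau$. Choose a rational $\theta>0$ so small that

$$\Theta:=r\coth r-\tau e^{-i\theta}\tanh(r/2)=-\alpha_0+i\beta_0$$

satisfies $0<2C_1\beta_0\le\alpha_0$. Then $\tau\cos\theta>q(r)>r$, so $m:=\tau\cos\theta-r$ is positive.

Let $e$ be the first coordinate vector, $\gamma(t)=(\tanh t)e$ and $v=-\tau e^{-i\theta}e$. Use Fermi coordinates $(t,b,w)\in\mathbb R\times\mathbb R\times\mathbb C^n$ along $\gamma$, corresponding to $T_xM=\mathbb Re\oplus\mathbb Rie\oplus\mathbb C^n$. Let $T_\delta$ be the closed $\delta$-neighbourhood of $\gamma([-2,2])$.

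We shall choose a large integer $A$ and then a small rational $\delta\le1/A$. The constants in $O(\cdot)$ depend only on $\tau$, $r$ and $\theta$. They do not depend on $A$, $\delta$ or the instance, and by Remark 2.1 they do not depend on $n$.

Let $(W_t,W_b,W_w)$ be the coordinate components of the form $\langle W,\cdot\rangle$. On the axis, $W(\gamma(t))=P_{\gamma(t),x}(v+te)$. The isometry $w\mapsto-w$ shows that $W_w=0$ when $w=0$. The Christoffel symbols vanish on the axis, so by Lemma 4.1(ii) the derivative of $W_w$ with respect to $w$ at $(r,0,0)$ is multiplication by $\Theta$. Thus, on $T_\delta$,

$$\begin{aligned}W_t&=t-\tau\cos\theta+O(\delta),\\ W_b&=\tau\sin\theta+O(\delta),\\ W_w&=\Theta w+O\big(\delta^2+\delta|t-r|\big).\end{aligned}\tag{4.3}$$

**The set.** With $g$ from Lemma 4.3, define

$$\phi=\frac m{2r}(t^2-r^2)-(\tau\sin\theta)\,b+\frac A2b^2+\frac{\alpha_0}2|w|^2+\beta_0\delta^2g(w/\delta),$$

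$$\psi=\tfrac12\big(b^2+|w|^2-\delta^2\big),\qquad X=\{\phi\le0,\ \psi\le0\}.$$

Where $\psi\le0$, we have $\phi=\frac m{2r}(t^2-r^2)+O(\delta)$. For small $\delta$ it follows that $X\subset T_\delta\cap\overline B(x,2)$, and that $\phi(x)$ and $\psi(x)$ are negative. Moreover, $|t|\le r+O(\delta)$ on $X$, and $|t|=r+O(\delta)$ at points of $X$ where $\phi=0$.

On $T_\delta$, the coordinate Hessian of $\phi$ is at least $\min\{m/r,1,\alpha_0/2\}\,I$. The coordinate gradient is $O(1)$ and the Christoffel symbols are $O(\delta)$. Hence $\phi$ is geodesically convex on $T_\delta$ for small $\delta$, and $X=\{y\in T_\delta:\phi(y)\le0\}$ is convex. Lemma 2.1 now gives (i).

**The approximate steps.** Let $y=(t,b,w)$ be a $\delta^2$-step. The function $\psi$ is convex, since $b^2+|w|^2$ is the squared distance to $\gamma$. So every constraint active at $y$ has negative derivative in the direction $\exp_y^{-1}x$. Any direction $\xi$ with this property is a positive multiple of a vector in $\exp_y^{-1}X$, and therefore satisfies $\langle W(y),\xi\rangle\ge-\delta^2\|\xi\|$. By continuity, the same inequality holds on the cone where the active constraints have nonpositive derivatives.

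It follows that $-W(y)$ is within $\delta^2$ of the polar of this cone. By Farkas' lemma, there are $\nu_1,\nu_2\ge0$ with $\nu_1\phi(y)=\nu_2\psi(y)=0$ and

$$\|W(y)+\nu_1\operatorname{grad}\phi(y)+\nu_2\operatorname{grad}\psi(y)\|\le\delta^2 .$$

In coordinates, using (4.3),

$$t-\tau\cos\theta+\nu_1mt/r=O(\delta),\tag{4.4}$$

$$(1-\nu_1)\tau\sin\theta+(\nu_1A+\nu_2)b=O(\delta),\tag{4.5}$$

$$\Theta w+\nu_1\big(\alpha_0w+\beta_0\delta\nabla g(w/\delta)\big)+\nu_2w=O\big(\delta^2+\delta|t-r|\big).\tag{4.6}$$

Since $t-\tau\cos\theta\le-m+O(\delta)$, equation (4.4) forces $\nu_1>0$ and $t>0$. Hence $\phi(y)=0$ and $t=r+O(\delta)$. Using (4.4) again, we get $\nu_1=1+O(\delta)$.

Equation (4.5) now gives $A|b|=O(\delta)$. Fix $A$ so large that this implies $|b|\le\delta/2$. If $|w|<\delta/2$, then $\psi(y)<0$, and so $\nu_2=0$.

Finally, put $\hat w=w/\delta$ and divide (4.6) by $\beta_0\delta$. Since $\Theta+\alpha_0=i\beta_0$, we obtain

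$$\nabla g(\hat w)+i\hat w+(\nu_2/\beta_0)\hat w=O(\delta).$$

For small $\delta$, Lemma 4.3(ii) applies and yields

$$|F(20\operatorname{Re}w/\delta)|\le\varepsilon_0\quad\text{at every }\delta^2\text{-step}.\tag{4.7}$$

**Locality.** Take $\delta$ also so small that the coordinates are $2$-Lipschitz on $T_{2\delta}$. Put $\varepsilon=\min\{\delta^2,\varepsilon_0\delta/40\}$. A ball $\overline B(y,\varepsilon)$ either misses $T_\delta$, and hence $X$, or lies in $T_{2\delta}$. In the second case, $20\operatorname{Re}w/\delta$ stays within $\varepsilon_0$ of its value at $y$ throughout the ball. The function $\phi$ depends on the instance only through $F(20\operatorname{Re}w/\delta)$. So (ii) and (iii) follow from Lemma 4.2(ii) and (4.7). □

We can now prove the main result.

**Theorem 4.2.** *There is an absolute constant $C_2$ with the following property. For every $\tau>\tau_*$ and $0<\eta\le1/5$ there is $\varepsilon>0$ such that:*

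(i) *For all large $N$ there are $v\in T_x\mathbb{CH}^N$ with $\|v\|=\tau$, and a finite family of compact convex sets $X\subset\overline B(x,2)$ that have $x$ as an interior point and share an $\eta$-potential. Suppose that a randomized algorithm returns, for each $X$ in the family and with probability at least $1/2$, a point within distance $\varepsilon$ of an $\varepsilon$-step. Then it makes at least $2^{N/C_2}$ calls to the solver oracle in the worst case.*

(ii) *If $\tau$ is rational, finding such a point is PPAD-hard. Here $N$ is part of the input, and $X$ is given by two $C^2$ inequalities whose values and gradients can be evaluated in polynomial time.*

*Proof.* Take $n=N-1$, $k=\lfloor n/C_0\rfloor$, and the sets and the number $\varepsilon$ from Proposition 4.1.

We first simulate the solver oracle exactly by a bounded number of queries. The argument adapts the finite termination proof for the ball-proximal method [2, 11]. Let $U$ be the submitted field, and let $y^*$ solve $\mathrm{VIP}(U,X)$. Put $y_0=x$, and let $y_{j+1}$ be the unique solution of

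$$\mathrm{VIP}\big(U,\ X\cap\overline B(y_j,\varepsilon)\big).$$

By Proposition 4.1(ii), eight queries determine $y_{j+1}$ from $y_j$.

Suppose that $y_{j+1}\ne y^*$. Strong pseudomonotonicity gives $\langle U(y_{j+1}),\exp_{y_{j+1}}^{-1}y^*\rangle<0$. So no initial segment of the geodesic from $y_{j+1}$ to $y^*$ lies in $\overline B(y_j,\varepsilon)$. Hence

$$d(y_j,y_{j+1})=\varepsilon,\qquad\big\langle\exp_{y_{j+1}}^{-1}y_j,\exp_{y_{j+1}}^{-1}y^*\big\rangle\le0 .$$

By (2.1), $d^2(y_{j+1},y^*)\le d^2(y_j,y^*)-\varepsilon^2$, and in particular $y_j\ne y^*$. Since $d(x,y^*)\le2$, we conclude that $y_J=y^*$ for $J=\lfloor4/\varepsilon^2\rfloor+1$.

An algorithm that makes $T$ oracle calls can therefore be simulated with $8JT$ queries. If it succeeds, Proposition 4.1(iii) shows that eight more queries evaluate $a^+$ at an end $a$.

Now take the instance to be a uniformly random path that starts at $0$ and visits all $2^k$ strings, with $a^+=a$ at its last string. That string is the only end. Suppose that $j$ queries have been made, none asking for the successor of the end. The known arcs divide the strings into at least $2^k-j$ paths. Conditionally on the answers, the paths not containing $0$ are in uniformly random order. So the next query asks for the successor of the end with probability at most $1/(2^k-j-1)$.

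Thus $2^k/4$ queries succeed with probability at most $1/3$. Hence $8JT+8>2^k/4$, which proves (i) with $C_2=2C_0$.

For (ii), start from circuits on $\{0,1\}^k$ and take $n=\lceil C_0k\rceil$. The coefficients of $\phi$ and $\psi$ are fixed elementary expressions in rational numbers. The change to Fermi coordinates is given by the explicit transvections of Section 2. By Lemma 4.2, the functions $\phi$, $\psi$ and their gradients can be evaluated in polynomial time. By Proposition 4.1(iii) and Lemma 4.2, a point within $\varepsilon$ of an $\varepsilon$-step yields an end in polynomial time. The margin between $3\rho$ and the decoding radius $4\rho$ absorbs rounding errors. □

**Remark 4.1.** The lower bound also holds if accuracy is measured by the usual gap. Suppose that $y\in X$ and $\langle W(y),\exp_y^{-1}z\rangle\ge-\varepsilon'$ for all $z\in X$. By Lemma 2.2, the point $P(\exp_y(-W(y)),X)$ is within $\sqrt{\varepsilon'}$ of $y$ and is an $O(\sqrt{\varepsilon'})$-step.

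**Remark 4.2.** Theorem 4.2 concerns the step, and the original variational inequality is easy on the same sets. Indeed, $\mathrm{VIP}(\operatorname{grad}f,X)$ asks for the minimizer of a strongly convex function with condition number at most $3/2$ and gradient norm at most $\tau+3$. By [17, Proposition 6], projected gradient descent solves it to accuracy $\varepsilon'$ with $O((1+\tau)\log((1+\tau)/\varepsilon'))$ metric projections, in every dimension. The theorem does not exclude efficient steps on special sets, or other subproblems with the same convergence rate.

### 4.3. Other symmetric spaces

Let $\mathcal P_d$ be the manifold of real positive definite $d\times d$ matrices, with the metric $\langle B,B\rangle_A=\operatorname{tr}(A^{-1}BA^{-1}B)$. Its curvature lies in $[-1/2,0]$.

**Corollary 4.1.**

(i) *For every $\tau>4\tau_*$ there is $\varepsilon>0$ such that finding an $\varepsilon$-step of length $\tau$ on convex sets $X\subset\overline B(x,8)\subset\mathcal P_d$ requires $2^{\Omega(d)}$ calls to the solver oracle in the worst case.*

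(ii) *There is an absolute $\varepsilon>0$ with the following property. Let $M$ be an irreducible symmetric space of noncompact type and sufficiently large dimension, scaled to have minimal sectional curvature $-1$. Consider data with $\|v\|\le11$ and $X\subset\overline B(x,8)$. If $M$ has constant curvature, a bounded number of metric projections yields an $\varepsilon$-step. Otherwise $2^{\Omega(\sqrt{\dim M})}$ calls to the solver oracle are required in the worst case.*

*Proof.* Suppose that $M$ contains a complete totally geodesic copy $M'$ of $\mathbb{CH}^N$, with distances multiplied by $s\ge1$. Place the data of Theorem 4.2 in $M'$. Step lengths and radii are multiplied by $s$, and an $\varepsilon$-step in $M$ is an $(\varepsilon/s)$-step in $\mathbb{CH}^N$. Only the component of a submitted field tangent to $M'$ affects the oracle's answer. Projecting the output onto $M'$ does not increase its distance to any point of $X$. So the lower bound passes to $M$.

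The group $SU(1,N)$ acts on $\mathbb C^{N+1}=\mathbb R^{2N+2}$. Let it act on $\mathbb R^d$ by $j$ copies of this representation plus a trivial one. The orbit $\{gg^{\mathsf T}\}$ is a totally geodesic copy of $\mathbb{CH}^N$ in $\mathcal P_d$. The generator of a unit speed transvection has eigenvalues $1$ and $-1$, each with multiplicity $2j$, and its other eigenvalues are zero. Hence $s=4\sqrt j$. Taking $j=1$ proves (i).

In (ii), the case of constant curvature is Theorem 4.1(i). By Cartan's classification [13], every other space of large dimension is associated with one of the groups

$$SL_n(\mathbb R),\ \ SL_n(\mathbb C),\ \ SU^*(2n),\ \ SO_n(\mathbb C),\ \ SO^*(2n),\ \ Sp_{2n}(\mathbb R),\ \ Sp_{2n}(\mathbb C),\ \ SU(p,q),\ \ Sp(p,q),$$

or with $SO(p,q)$ for $p,q\ge2$. The group $SU(1,N)$ has standard embeddings into

$$SL_{N+1}(\mathbb C),\quad SO(2,2N),\quad Sp_{2N+2}(\mathbb R),\quad Sp(1,N),\quad SO^*(2N+2).$$

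Through these, it embeds into each listed group with $N=\Omega(\sqrt{\dim M})$. In each case the defining representation, regarded as real, restricts to at most two copies of $\mathbb R^{2N+2}$ plus a trivial representation.

By Mostow's theorem [19], both groups can be made invariant under transposition simultaneously. We obtain totally geodesic inclusions $M'\subset M\subset\mathcal P_d$ with $s\le4\sqrt2$. Rescaling $M$ to minimal curvature $-1$ multiplies distances by at most $1/\sqrt2$. After this, $s\le4$. Also $s\ge2$, because $M'$ has planes of curvature $-4/s^2$. Theorem 4.2 with $\tau=2.7$ completes the proof. □
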